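\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Domain}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}

\title{An Elementary Proof of Coogan's Criteria for Separable Lyapunov Functions of Monotone Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the following result of Coogan. Suppose the Jacobian of a monotone system has uniformly negative weighted column sums or row sums on a nonempty, closed, convex, forward invariant set. Then this set is attracted to an asymptotically stable equilibrium, and the corresponding weighted one norm or infinity norm, applied to the state error or to the vector field, is a Lyapunov function. The proof adds a multiple of the identity to the Jacobian and applies the triangle inequality. It uses no matrix measure and never differentiates a norm. The same estimate proves the companion convergence theorems for systems that are nonexpansive in any norm on a convex invariant set and strictly contracting at an equilibrium, or at one instant of a periodic solution, in that set.
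\end{abstract}

\section{Introduction}
The flow of a \emph{monotone} system carries ordered initial states to ordered trajectories \cite{Smith,AngeliSontag}. Stability of such a system can often be certified by a \emph{separable} Lyapunov function, which is a sum or maximum of functions of one scalar each \cite{Dirr}.

The flow of a \emph{contractive} system draws any two trajectories together exponentially \cite{LohmillerSlotine,Sontag}. This is usually established by bounding a matrix measure of the Jacobian, differentiating a norm along trajectories, and integrating the resulting inequality. The norms suited to monotone systems are not differentiable, so this route passes through one-sided derivatives.

Coogan \cite{Coogan16} combined the two notions. His main results \cite[Theorems 2 and 3]{Coogan16} concern a monotone system whose Jacobian has uniformly negative weighted column or row sums on a convex, forward invariant set $K$. They provide an attracting equilibrium and two Lyapunov functions, one separable in the state and one in the vector field. Later work treats state-dependent weights \cite{Coogan19,Kawano}, more general norms \cite{DJB,JDB}, and nonexpansive systems \cite{JCB,Centorrino}.

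Here we prove these results from first principles. A solution of $\dot z=A(t)z$ becomes, on multiplication by $e^{\lambda t}$, a solution of $\dot u=(\lambda I+A(t))u$. For the matrices arising from a monotone system and large $\lambda$, the matrix $\lambda I+A$ is nonnegative, so the hypothesis is a bound $\lambda-a$ on its ordinary operator norm, with $a>0$. Thus $u$ grows at rate at most $\lambda-a$, and $z$ decays at rate $a$. Applying this once to the velocity and once to the state error gives both theorems. Letting $\lambda\to\infty$ gives the results for nonexpansive systems \cite[Theorems 1 and 4, Corollaries 1 and 2]{Coogan16}.

Two assertions in \cite{Coogan16} fail when read literally, and we prove them in corrected form. If $K$ is not closed, the equilibrium may lie only in its closure. In the nonexpansive case, the norm of the vector field need not be radially unbounded, as \cite{Coogan19} already recognizes. We also make explicit that a prescribed equilibrium or periodic solution lies in $K$. Section \ref{sec:examples} gives a counterexample for each point. All other conclusions are obtained in full.

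The individual devices have precedents. The shift by $\lambda I$ is the uniformization of Markov chains \cite{Jensen}, and the accompanying integrating factor is classical for nonlinear semigroups \cite[Ch.~I]{Brezis}. In contraction theory, nonnegativity of the shifted matrix is used in \cite[Theorem 3.3]{JDB} to compare matrix measures. Closest to our approach, Kuang and Lin \cite{KuangLin} write any Lipschitz vector field that is nonexpansive in the $\ell_1$ or $\ell_\infty$ norm as $-\lambda x$ plus a $\lambda$-Lipschitz map. They obtain conclusions about trajectories from the matrix measure theorem, whereas we use the shift to dispense with that theorem. Our contribution is this shorter route.

Sections \ref{sec:notation} and \ref{sec:setup} fix the notation and the problem. Section \ref{sec:contraction} proves the linear estimate, and Section \ref{sec:main} deduces the main theorem. Examples follow in Section \ref{sec:examples}, a comparison with earlier proofs in Section \ref{sec:discussion}, and a summary in Section \ref{sec:conclusions}. The appendix contains the proofs for nonexpansive systems.

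\section{Notation}
\label{sec:notation}
Inequalities between vectors or matrices hold entry by entry. We write $\mathbf{1}=(1,\ldots,1)^T$, $e_j$ for the $j$th unit vector, and $\ol K$ for the closure of $K$. A square matrix $A$ is \emph{Metzler} if $A_{ij}\geq 0$ whenever $i\neq j$. A vector norm $|\cdot|$ induces the operator norm $\|\cdot\|$. For $v,w>0$, set
\begin{align}
\label{eq:norms}
|z|_{1,v}=\sum_{i=1}^n v_i|z_i|,\qquad |z|_{\infty,1/w}=\max_{i}\frac{|z_i|}{w_i}.
\end{align}

\section{Problem Setup}
\label{sec:setup}
As in \cite{Coogan16}, let $\Domain$ be $\R^n$ or $\R^n_{\geq 0}$, and let
\begin{align}
\label{eq:sys}
\dot x=f(x),\qquad x\in\Domain,
\end{align}
where $f$ is continuously differentiable with Jacobian $J$. Every solution $x(t)=\phi(t,x_0)$ with $x_0\in\Domain$ is assumed to exist and remain in $\Domain$ for all $t\geq0$.

Given a forward invariant set $K$ and an equilibrium $x^*\in\ol K$, a continuous $V:K\to\R_{\geq0}$ is a \emph{Lyapunov function} on $K$ if
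\begin{itemize}
\item[(L1)] $V(x)=0$ exactly when $x=x^*$;
\item[(L2)] $V$ is nonincreasing and tends to zero along each trajectory in $K$;
\item[(L3)] $V$ is radially unbounded on $K$.
\end{itemize}
In the terminology of \cite{Coogan16}, a sum or maximum of terms $V_i(x_i)$ is \emph{state separable}, and a sum or maximum of terms $W_i(f_i(x))$ is \emph{flow separable}.

\begin{definition}
We call \eqref{eq:sys} \emph{monotone} if $\phi(t,x)\leq\phi(t,y)$ for all $t\geq 0$ and all $x\leq y$ in $\Domain$.
\end{definition}

Only the easy half of the Kamke condition \cite[Ch.~3]{Smith} is needed.

\begin{prop}
\label{prop:kamke}
If \eqref{eq:sys} is monotone, then $J(x)$ is Metzler for every $x\in\Domain$.
\end{prop}
\begin{proof}
For $i\neq j$ and $h>0$, the function $\phi_i(t,x+he_j)-\phi_i(t,x)$ is nonnegative and vanishes at $t=0$. Its derivative there, $f_i(x+he_j)-f_i(x)$, is thus nonnegative. Divide by $h$ and let $h\to0$.
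\end{proof}

\section{Contraction by a Diagonal Shift}
\label{sec:contraction}
In this section the norm is arbitrary and monotonicity is not assumed. The next result is Gr\"onwall's inequality for $e^{\lambda t}z(t)$. We include the familiar proof by a weighted maximum.

\begin{prop}
\label{prop:shift}
Let $\dot z=A(t)z$ with $A$ continuous. For every $\lambda\in\R$ and $t\geq0$,
\begin{align}
\label{eq:shift}
|z(t)|\leq|z(0)|\exp\int_0^t\big(\|\lambda I+A(s)\|-\lambda\big)\,ds.
\end{align}
\end{prop}
\begin{proof}
Put $u(s)=e^{\lambda s}z(s)$ and $E(s)=\exp\int_0^s\|\lambda I+A\|$. Let $|u|/E$ attain its maximum $M$ over $[0,t]$ at $\tau$. From $\dot u=(\lambda I+A)u$ we get $|\dot u|\leq M\dot E$, so
\begin{align*}
ME(\tau)=|u(\tau)|\leq|z(0)|+M\big(E(\tau)-1\big).
\end{align*}
Hence $M\leq|z(0)|$, and $|u(t)|\leq|z(0)|E(t)$ is \eqref{eq:shift}.
\end{proof}

We apply this to two linear equations that hold along every trajectory of \eqref{eq:sys}. If $x^*\in\Domain$ is an equilibrium, let $\bar J(x)=\int_0^1J(x^*+s(x-x^*))\,ds$. The chain rule and the fundamental theorem of calculus give
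\begin{align}
\label{eq:velocity}
\tfrac{d}{dt}f(x)&=J(x)f(x),\\
\label{eq:error}
\tfrac{d}{dt}(x-x^*)&=\bar J(x)(x-x^*).
\end{align}

\begin{corollary}
\label{cor:local}
An equilibrium $x^*$ with $\|\lambda I+J(x^*)\|<\lambda$ for some $\lambda$ is asymptotically stable.
\end{corollary}
\begin{proof}
By continuity, $\|\lambda I+\bar J(x)\|\leq\lambda-a$ for some $a>0$ and all $x\in\Domain$ in an open ball about $x^*$. By \eqref{eq:shift} and \eqref{eq:error}, a trajectory starting in this ball satisfies $|x(t)-x^*|\leq e^{-at}|x_0-x^*|$ as long as it stays there, and so it never leaves.
\end{proof}

The main theorem needs nothing further from this section. To state the companion result, recall that the \emph{matrix measure} of $A$ is
\begin{align}
\label{eq:mu}
\mu(A)=\lim_{\lambda\to\infty}\big(\|\lambda I+A\|-\lambda\big),
\end{align}
which is the usual $\lim_{h\to0^+}(\|I+hA\|-1)/h$ with $h=1/\lambda$. By the triangle inequality, the expression in parentheses is nonincreasing in $\lambda\geq0$, bounded in absolute value by $\|A\|$, and $1$-Lipschitz in $A$. So the limit exists and is continuous in $A$.

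\begin{thm}[cf.\ {\cite[Theorem 1]{Coogan16}}]
\label{thm:ne}
Suppose $\mu(J(x))\leq0$ on a convex, forward invariant set $K\subseteq\Domain$, and $\mu(J(x^*))<0$ at an equilibrium $x^*\in K$. Then $x^*$ is asymptotically stable and attracts every point of $K$. The function $|x-x^*|$ is a Lyapunov function on $K$, and $|f(x)|$ satisfies (L1) and (L2).
\end{thm}

The appendix proves this together with its version for periodic systems.

\section{Contractive Monotone Systems}
\label{sec:main}
For a Metzler matrix, weighted column and row sums control the integrand in \eqref{eq:shift}.

\begin{prop}
\label{prop:metzler}
Let $A$ be Metzler, $a\in\R$, and $\lambda\geq-\min_iA_{ii}$. If $v^TA\leq-av^T$ with $v>0$, then
\begin{align}
\label{eq:bound}
\|\lambda I+A\|\leq\lambda-a
\end{align}
for the norm $|\cdot|_{1,v}$. If $Aw\leq-aw$ with $w>0$, then \eqref{eq:bound} holds for the norm $|\cdot|_{\infty,1/w}$.
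\end{prop}
\begin{proof}
The matrix $B=\lambda I+A$ is nonnegative. In the two cases we therefore have, respectively,
\begin{align*}
|Bz|_{1,v}&\leq\textstyle\sum_j(v^TB)_j|z_j|\leq(\lambda-a)|z|_{1,v},\\
|(Bz)_i|&\leq(Bw)_i|z|_{\infty,1/w}\leq(\lambda-a)w_i|z|_{\infty,1/w}.\qedhere
\end{align*}
\end{proof}

We can now prove both of Coogan's criteria at once.

\begin{thm}[cf.\ {\cite[Theorems 2 and 3]{Coogan16}}]
\label{thm:main}
Let \eqref{eq:sys} be monotone, let $K\subseteq\Domain$ be nonempty, convex and forward invariant, and let $c<0$. Assume that, for some $v>0$ or some $w>0$,
\begin{align}
\label{eq:col}
v^TJ(x)&\leq c\mathbf{1}^T\quad\forall x\in K,\quad\text{or}\\
\label{eq:row}
J(x)w&\leq c\mathbf{1}\quad\ \ \forall x\in K.
\end{align}
Then there is an asymptotically stable equilibrium $x^*\in\ol K$ that attracts every point of $K$. Under \eqref{eq:col},
\begin{align}
\label{eq:sum}
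\sum_{i=1}^nv_i|x_i-x_i^*|\quad\text{and}\quad\sum_{i=1}^nv_i|f_i(x)|
\end{align}
are Lyapunov functions on $K$. Under \eqref{eq:row}, so are
\begin{align}
\label{eq:max}
\max_i\frac{|x_i-x_i^*|}{w_i}\quad\text{and}\quad\max_i\frac{|f_i(x)|}{w_i}.
\end{align}
\end{thm}

\begin{proof}
Let $|\cdot|$ be the corresponding norm in \eqref{eq:norms}, so that the two functions are $|x-x^*|$ and $|f(x)|$. Let $a>0$ be $-c$ divided by the largest entry of $v$, respectively $w$. Let $\mathcal M$ be the closed convex set of Metzler matrices with $v^TA\leq-av^T$, respectively $Aw\leq-aw$. By hypothesis, Proposition \ref{prop:kamke} and continuity, $J(x)\in\mathcal M$ on $\ol K$.

If $\dot z=A(t)z$ with $A$ continuous and $\mathcal M$-valued, then
\begin{align}
\label{eq:decay}
|z(t)|\leq e^{-at}|z(0)|.
\end{align}
Indeed, $A$ is bounded on $[0,t]$, so a single $\lambda$ gives \eqref{eq:bound} on that interval, and \eqref{eq:shift} applies.

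Applying \eqref{eq:decay} to \eqref{eq:velocity} gives, for $x_0\in K$,
\begin{align}
\label{eq:flowdecay}
|f(x(t))|\leq e^{-at}|f(x_0)|.
\end{align}
The trajectory thus has length at most $|f(x_0)|/a$. It converges to a point $x^*\in\ol K$ with $f(x^*)=0$ and
\begin{align}
\label{eq:length}
|x_0-x^*|\leq|f(x_0)|/a.
\end{align}
Fix one such limit $x^*$. Since $\ol K$ is convex, the average $\bar J(x)$ lies in $\mathcal M$ for every $x\in K$. Applying \eqref{eq:decay} to \eqref{eq:error} gives
\begin{align}
\label{eq:statedecay}
|x(t)-x^*|\leq e^{-at}|x_0-x^*|\qquad\forall x_0\in K.
\end{align}
All trajectories in $K$ therefore share this limit, and \eqref{eq:length} holds throughout $K$ with the same $x^*$.

Any point of a trajectory may serve as $x_0$, so \eqref{eq:flowdecay} and \eqref{eq:statedecay} give (L2). Properties (L1) and (L3) are evident for $|x-x^*|$ and follow from \eqref{eq:length} for $|f(x)|$. Finally, $J(x^*)\in\mathcal M$, so $x^*$ is asymptotically stable by \eqref{eq:bound} and Corollary \ref{cor:local}.
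\end{proof}

For closed $K$ we have $x^*\in K$, and Theorem \ref{thm:main} is exactly the statement in \cite{Coogan16}. Proposition \ref{prop:metzler} also converts Theorem \ref{thm:ne} into a statement about column and row sums.

\begin{corollary}[cf.\ {\cite[Corollaries 1 and 2]{Coogan16}}]
\label{cor:ne}
Let \eqref{eq:sys} be monotone, and let $K\subseteq\Domain$ be a convex, forward invariant set containing an equilibrium $x^*$. If $v>0$, $v^TJ(x)\leq0$ on $K$ and $v^TJ(x^*)<0$, then the conclusions of Theorem \ref{thm:ne} hold for the functions \eqref{eq:sum}. If $w>0$, $J(x)w\leq0$ on $K$ and $J(x^*)w<0$, they hold for the functions \eqref{eq:max}.
\end{corollary}
\begin{proof}
Let $\lambda\to\infty$ in \eqref{eq:bound}. With $a=0$ we obtain $\mu(J(x))\leq0$ on $K$, and with a small $a>0$ we obtain $\mu(J(x^*))\leq-a$.
\end{proof}

\section{Examples}
\label{sec:examples}
The following systems on $\Domain=\R$ account for the differences between our statements and those of \cite{Coogan16}. Being scalar, they are monotone and have $\mu(J)=J$. We take $v=w=1$.

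\begin{example}[A set that is not closed]
For $\dot x=-x$, the set $K=(0,\infty)$ is convex and forward invariant, and \eqref{eq:col} and \eqref{eq:row} hold with $c=-1$. The only equilibrium is $0\notin K$. Hence $\ol K$ cannot be replaced by $K$ in Theorem \ref{thm:main}.
\end{example}

\begin{example}[Saturation]
For $\dot x=-\tanh x$ and $K=\R$, we have $J<0$ everywhere, so Theorem \ref{thm:ne} and Corollary \ref{cor:ne} apply with $x^*=0$. Since $|f(x)|<1$, property (L3) fails for $|f(x)|$.
\end{example}

\begin{example}[Bistability]
For $\dot x=x-x^3$, the set $K=[1,\infty)$ is forward invariant, and $J\leq-2$ both on $K$ and at the equilibrium $-1$. No trajectory in $K$ approaches $-1$. Thus the location of the equilibrium in Corollary \ref{cor:ne}, or of the periodic solution in the appendix, cannot be left unrestricted.
\end{example}

\section{Discussion}
\label{sec:discussion}
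We first compare the proof of Theorem \ref{thm:main} with earlier ones. The argument in \cite{Coogan16} imports the contraction theorem for pairs of trajectories from \cite{Sontag}. It adds a computation of the almost everywhere derivative of $|f(x(t))|$, the formulas for the $\ell_1$ and $\ell_\infty$ matrix measures, and their behavior under scaling. Later treatments obtain the contraction theorem from Coppel's inequality \cite{Coppel} and the variational equation \cite[Theorems 11 and 13]{JCB}, or from weak pairings and a nonsmooth Gr\"onwall lemma \cite{DJB,JDB}. Each of these differentiates a nonsmooth norm along a trajectory and then integrates the result.

Propositions \ref{prop:shift} and \ref{prop:metzler} replace all of that material. Norms are taken only after differentiating, and the sum and maximum cases differ in one line. No comparison lemma, differentiability of the flow in the initial state, or fixed point theorem is required. Finding the equilibrium from the decay of $|f|$ is an idea of \cite{Coogan16}. Retaining the length of the trajectory yields \eqref{eq:length} in the same step, and with it radial unboundedness; that inequality is traditionally derived from a further property of the matrix measure \cite{DesoerHaneda}.

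For nonexpansive systems, the proof in \cite{Coogan16} iterates a period map, treats near and far initial states separately, and introduces an auxiliary trajectory. The shortest earlier argument known to us is that of Centorrino \emph{et al.}\ \cite[Lemma III.3]{Centorrino} for equilibria. It bounds a Dini derivative by the average of $\mu(J)$ over the segment joining the state to the equilibrium. The appendix borrows this averaging. There it follows from Proposition \ref{prop:shift} already in integrated form, and it covers periodic solutions with no division into cases.

\section{Conclusions}
\label{sec:conclusions}
After a diagonal shift, Coogan's column and row sum conditions for monotone systems are bounds on the operator norm of a nonnegative matrix. One elementary estimate for linear equations then produces the equilibrium and both the state separable and the flow separable Lyapunov functions. Matrix measures enter only for the nonexpansive results, as the limit of an infinite shift.

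\appendix
\section{Proof of Theorem \ref{thm:ne}}
We begin with the periodic version. Consider $\dot x=f(t,x)$ on $\Domain$, where $f$ has period $T>0$ in $t$, and both $f$ and $J=\partial f/\partial x$ are continuous in $(t,x)$. The norm is arbitrary.

\begin{thm}[cf.\ {\cite[Theorem 4]{Coogan16}}]
\label{thm:periodic}
Let $\gamma$ be a $T$-periodic solution lying in a convex, forward invariant set $K\subseteq\Domain$. Suppose $\mu(J(t,x))\leq0$ for all $t\geq0$ and $x\in K$, and $\mu(J(t^*,\gamma(t^*)))<0$ for some $t^*$. Then, for every solution with $x(0)\in K$, the distance $|x(t)-\gamma(t)|$ never exceeds its initial value and tends to zero.
\end{thm}

\begin{proof}
By periodicity, take $t^*\geq0$. Put $z=x-\gamma$, $R=|z(0)|$, and $A(t,s)=J(t,\gamma(t)+sz(t))$, so that $\dot z=\big(\int_0^1A(t,s)\,ds\big)z$. Apply \eqref{eq:shift}, move the norm inside the integral over $s$, and let $\lambda\to\infty$. Bounded convergence gives
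\begin{align}
\label{eq:double}
|z(t)|\leq R\exp\int_0^t\!\!\int_0^1\mu(A(\tau,s))\,ds\,d\tau.
\end{align}
The integrand is nonpositive because $K$ is convex, so $|z(t)|\leq R$ for all $t\geq0$.

By continuity, there is $0<\epsilon\leq\min\{1,T\}$ such that $\mu(J(\tau,y))\leq-\epsilon$ whenever $t^*\leq\tau\leq t^*+\epsilon$, $y\in K$ and $|y-\gamma(\tau)|\leq\epsilon R$. Since $J$ and $\gamma$ are periodic and $|z|\leq R$, the integrand in \eqref{eq:double} is at most $-\epsilon$ on each rectangle
\begin{align*}
[t^*+kT,\ t^*+kT+\epsilon]\times[0,\epsilon],\qquad k=0,1,\ldots
\end{align*}
Hence $|z(t)|\leq Re^{-k\epsilon^3}$ for $t\geq t^*+kT$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ne}]
Asymptotic stability follows from \eqref{eq:mu} and Corollary \ref{cor:local}. Theorem \ref{thm:periodic} with $\gamma\equiv x^*$, applied from any point of a trajectory, shows that $|x(t)-x^*|$ is nonincreasing and tends to zero. Thus $|x-x^*|$ is a Lyapunov function, $f$ has no other zero in $K$, and $f(x(t))\to0$. Applying \eqref{eq:shift} to \eqref{eq:velocity} and letting $\lambda\to\infty$ gives $|f(x(t))|\leq|f(x_0)|$ for all $x_0\in K$. So $|f(x)|$ satisfies (L1) and (L2).
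\end{proof}

\begin{thebibliography}{99}

\bibitem{Smith}
H.~L. Smith, \emph{Monotone Dynamical Systems: An Introduction to the Theory of Competitive and Cooperative Systems}. American Mathematical Society, 1995.

\bibitem{AngeliSontag}
D.~Angeli and E.~D. Sontag, ``Monotone control systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~48, no.~10, 2003.

\bibitem{Dirr}
G.~Dirr, H.~Ito, A.~Rantzer, and B.~S. R\"uffer, ``Separable Lyapunov functions for monotone systems: Constructions and limitations,'' \emph{Discrete and Continuous Dynamical Systems B}, vol.~20, no.~8, 2015.

\bibitem{LohmillerSlotine}
W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, no.~6, 1998.

\bibitem{Sontag}
E.~D. Sontag, ``Contractive systems with inputs,'' in \emph{Perspectives in Mathematical System Theory, Control, and Signal Processing}. Springer, 2010.

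\bibitem{Coogan16}
S.~Coogan, ``Separability of Lyapunov functions for contractive monotone systems,'' arXiv:1609.06258, 2016.

\bibitem{Coogan19}
S.~Coogan, ``A contractive approach to separable Lyapunov functions for monotone systems,'' \emph{Automatica}, vol.~106, 2019. arXiv:1704.04218.

\bibitem{Kawano}
Y.~Kawano, B.~Besselink, and M.~Cao, ``Contraction analysis of monotone systems via separable functions,'' \emph{IEEE Transactions on Automatic Control}, vol.~65, no.~8, 2020.

\bibitem{DJB}
A.~Davydov, S.~Jafarpour, and F.~Bullo, ``Non-Euclidean contraction theory for robust nonlinear stability,'' \emph{IEEE Transactions on Automatic Control}, vol.~67, no.~12, 2022. arXiv:2103.12263.

\bibitem{JDB}
S.~Jafarpour, A.~Davydov, and F.~Bullo, ``Non-Euclidean contraction theory for monotone and positive systems,'' arXiv:2104.01321, 2021.

\bibitem{JCB}
S.~Jafarpour, P.~Cisneros-Velarde, and F.~Bullo, ``Weak and semi-contraction for network systems and diffusively-coupled oscillators,'' arXiv:2005.09774, 2020.

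\bibitem{Centorrino}
V.~Centorrino, A.~Davydov, A.~Gokhale, G.~Russo, and F.~Bullo, ``On weakly contracting dynamics for convex optimization,'' arXiv:2403.07572, 2024.

\bibitem{Jensen}
A.~Jensen, ``Markoff chains as an aid in the study of Markoff processes,'' \emph{Skandinavisk Aktuarietidskrift}, vol.~36, 1953.

\bibitem{Brezis}
H.~Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{KuangLin}
S.~Kuang and X.~Lin, ``Incremental stability in $p=1$ and $p=\infty$: Classification and synthesis,'' arXiv:2604.00490, 2026.

\bibitem{Coppel}
W.~A. Coppel, \emph{Stability and Asymptotic Behavior of Differential Equations}. D.~C. Heath, 1965.

\bibitem{DesoerHaneda}
C.~A. Desoer and H.~Haneda, ``The measure of a matrix as a tool to analyze computer algorithms for circuit analysis,'' \emph{IEEE Transactions on Circuit Theory}, vol.~19, no.~5, 1972.

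\end{thebibliography}

\end{document}
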